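# Ladders: The Weakest Monotone Bound on Clients of Finitary Libraries with Ground Global State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking a higher-order library against all clients is usually made to terminate by bounding the interaction. We determine which bounds on the client are needed for libraries with finite base types and global references of ground type, allowing arbitrary recursion and arbitrary interface types. A *ladder* is a sequence of reentrant calls, made in different callbacks of one pending call, each to a method obtained from the previous call. We consider classes of client behaviours that are defined by the nesting of the client's calls and the flow of methods out of completed calls, and are closed under embedding. We prove that such a class has a terminating analysis, which reports only real errors and misses no error in the class, if and only if its ladders have bounded length. The analysis is one MSO query on a recursion scheme. It does not bound call depth, the number of calls, or the length of chains of disclosed closures. For the same libraries, we show that it is decidable whether a given ladder bound is ever exceeded. Their safety is decidable outright when each call alternates boundedly often between the store and its callbacks, and also in the unbracketed semantics that models clients with call/cc.

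## 1 Introduction

A library is safe if no client can make it violate an assertion. When methods are higher-order, a client has many ways of trying. It can re-enter the library from a callback, keep the closures it is given, and call them long after the call that produced them has ended. Lin and Tzevelekos [16] capture all such behaviour in a trace semantics. They obtain a terminating analysis by bounding two counters: the depth $k$ of nested calls, and the *insistence* $l$, which counts consecutive calls by the client. They point out that other monotone cost functions could be used, raise the question of eliminating the bounds, and note that it is unclear how to extend higher-order model checking to open code with references.

We address these questions for *finitary* libraries, by which we mean those with finite base types and only global references of ground type. Closed programs of this kind need no bound at all [20], so any need for one comes from the client. The following library shows where the difficulty lies.

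```
import tick : (unit -> unit)
import leak : ((unit -> unit) -> unit)
int used := 0;  int ticket := 0;

private lock(f) = fun() -> if !ticket then (ticket := 0; leak(f)) else ();

public run() = if !used then () else
  (used := 1; leak(lock(lock(fun() -> assert(0))));
   ticket := 1; tick(); ticket := 1; tick(); ticket := 0);
```

The client receives a closure behind two locks, and two tickets that it cannot obtain again. It must call the closure during the first `tick`, store the closure that this call discloses, and call that one during the second `tick`. We call this a *ladder* with two rungs. It matches a chain of disclosures against the callbacks of a single pending call. Long ladders let a library compare two unbounded sequences, which makes safety undecidable. Our main result is that they are the only obstacle.

For finitary libraries, with no restriction on types or recursion, we prove the following.

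- For every $K$ there is a terminating analysis that reports only real errors, and reports one whenever some failing trace has no ladder longer than $K$ (Theorem 6). Both $k$ and $l$ are left unbounded.
- This bound is optimal. We define the *shape* of a trace, which records how the client's calls nest and how methods escape from completed calls. A cost function on shapes that is monotone under embedding supports such an analysis at every bound if and only if it bounds the length of ladders (Theorem 5, Corollary 8).
- It is decidable whether a library has any trace with a ladder of a given length. This yields unbounded verification of all libraries whose ladders are bounded, without knowing the bound (Theorem 16).
- Safety is decidable for libraries whose calls alternate boundedly often between the store and callbacks, as under the checks-effects-interactions discipline. It is also decidable in the unbracketed semantics of clients with call/cc (Theorems 17 and 18).

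An analysis with bound $K$ may report a real error whose traces all have longer ladders. We do not decide whether there is an error within the bound exactly. Three routine proofs are given in the Appendix.

## 2 Finitary Libraries and Their Clients

### 2.1 Syntax and operational semantics

We use a finitary fragment of the language HOLi of [16]. Types and terms are:

$$
\begin{aligned}
\theta ::={}& \mathtt{unit}\mid\mathtt{int}\mid\theta\times\theta\mid\theta\to\theta\\
M ::={}& m\mid i\mid()\mid x\mid\lambda x.M\mid MM\mid\langle M,M\rangle\mid\pi_jM\mid M\oplus M\mid r:=M\mid{!r}\mid\mathtt{assert}(M)\\
&\mid\mathtt{if}\ M\ \mathtt{then}\ M\ \mathtt{else}\ M\mid\mathtt{let}\ x=M\ \mathtt{in}\ M\mid\mathtt{letrec}\ x=\lambda y.M\ \mathtt{in}\ M
\end{aligned}
$$

Terms are simply typed. Integers range over $\{0,\dots,\mathit{max}\}$, where $\mathit{max}\ge3$. The operations $\oplus$ are total and include equality. A *finitary library* declares abstract methods, defines mutually recursive public and private methods, and declares initialised global references of type $\mathtt{int}$. All libraries below are finitary. We write $Q$ for the finite set of stores and $q_{\rm in}$ for the initial store.

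Reduction $(M,q)\to(M',q')$ is the usual deterministic call-by-value one, with evaluation contexts $E$. Terms may contain *external names* $\alpha$, which are the abstract methods and the methods supplied by the client. A closed term either diverges or reduces to a value $v$, an external call $E[\alpha v]$, or a failure $E[\mathtt{assert}(0)]$.

**Remark 1.** If any of our restrictions is dropped, failure is undecidable already for a single call without callbacks, so bounding the client cannot help. This is clear for unbounded integers. For local Boolean references see [11, Theorem 3.3]. With a reference $r$ of type $\mathtt{unit}\to\mathtt{unit}$, one can encode counters in the style of [11] by $\overline0=\lambda\_.\,z:=1$ and $\overline{n+1}=\lambda\_.\,(z:=0;\ r:=\overline n)$.

### 2.2 Trace semantics

The library is the player P and the client is the opponent O. An *abstract value* $u$ is built from $()$, integers, pairs and distinct names. Configurations contain a stack $\mathcal E$, a store, and a map $\Gamma$ from *public names* to functional values. P-configurations also contain a term, which reduces silently. The moves are:

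$$
\begin{array}{llcl}
(\mathrm{OQ})&(\mathcal E,\Gamma,q)_o&\xrightarrow{\mathtt{call}(m,u)}&(m::\mathcal E,\ \Gamma(m)\,u,\ \Gamma,q)_p\\
(\mathrm{PQ})&(\mathcal E,E[\alpha v],\Gamma,q)_p&\xrightarrow{\mathtt{call}(\alpha,u)}&((\alpha,E)::\mathcal E,\ \Gamma\uplus\gamma,\ q)_o\\
(\mathrm{OA})&((\alpha,E)::\mathcal E,\Gamma,q)_o&\xrightarrow{\mathtt{ret}(\alpha,u)}&(\mathcal E,E[u],\Gamma,q)_p\\
(\mathrm{PA})&(m::\mathcal E,v,\Gamma,q)_p&\xrightarrow{\mathtt{ret}(m,u)}&(\mathcal E,\ \Gamma\uplus\gamma,\ q)_o
\end{array}
$$

In O-moves, $u$ is any abstract value of the right type with fresh external names. In P-moves, $u$ is $v$ with its functional components replaced by fresh public names, and $\gamma$ maps these names to the components. We say that the move *discloses* them. Traces start from $(\varepsilon,\Gamma_0,q_{\rm in})_o$, where $\Gamma_0$ holds the public methods. A trace is *failing* if it leads to a failure, and $L$ *fails* if it has a failing trace.

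By the soundness and completeness theorem of [16], $L$ fails exactly when some assertion-free client, linked with $L$, violates an assertion. Clients may use references of function type. In [16], P passes method names as they are, whereas we follow [10, 14] in passing fresh aliases. This does not affect failure. Calling an alias of a library method calls that method, and calling an alias of an external method only hands control back to O with the store unchanged.

### 2.3 Shapes and ladders

An *invocation* is a call by O, together with everything up to the matching return, or up to the end of the trace if there is none. Its *callbacks* are the P-calls that it makes itself, each extended in the same way. If a public name is disclosed by a move of invocation $I$ itself, then $I$ is the *source* of every invocation of that name. An invocation *descends from* its source, the source of its source, and so on. We write $I\rightsquigarrow J$ if $J$ descends from $I$ and $I$ returns before $J$ is called. This *escape* relation is transitive.

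**Definition 2.** The *shape* of a trace is the following ordered tree, equipped with $\rightsquigarrow$. Its nodes are invocations and *sessions*. The root is a session, representing the top level. The children of a session are the invocations made directly in it. The children of an invocation are sessions, one for each of its callbacks in which O makes a call.

A shape $\sigma$ *embeds* in $\sigma'$, written $\sigma\preceq\sigma'$, if some injection from the nodes of $\sigma$ to those of $\sigma'$ preserves the kind of each node, nearest common ancestors, left-to-right order and $\rightsquigarrow$. A class of shapes is *hereditary* if it is downward closed. A *monotone cost* is a monotone function from shapes to $\mathbb N$.

A shape thus forgets data, internal computation, callbacks that are answered at once, and descent from an invocation that is still pending. Monotone costs include the number of invocations, their nesting depth, the length of escape chains, the largest number of sessions in an invocation, and the largest number of invocations in a session. The last of these is the insistence $l$.

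**Definition 3.** A *ladder of length $n$* consists of an invocation $I$, its *rail*, and invocations $J_1\rightsquigarrow\dots\rightsquigarrow J_n$, its *rungs*, lying at any depth inside $n$ different callbacks of $I$. The *ladder number* $\mathrm{lad}$ of a trace or shape is the greatest length of a ladder in it, or $0$ if there is none.

Let $\Lambda_n$ be the shape consisting of one top-level invocation with $n$ sessions, each containing a single invocation $J_i$, where $J_i\rightsquigarrow J_j$ for $i<j$. For $n\ge1$,

$$\Lambda_n\preceq\sigma\iff\mathrm{lad}(\sigma)\ge n.\tag{1}$$

Indeed, an embedding sends the $J_i$ below different children of one invocation, since it preserves nearest common ancestors. Conversely, a ladder gives an embedding whose image is the rail, its parent, the rungs, and the children of the rail that contain them. So $\mathrm{lad}$ is a monotone cost. Each of the other costs listed above is unbounded on shapes of ladder number 1.

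**Definition 4.** An *analyser* for a class $\mathcal C$ of shapes is an algorithm that terminates on every finitary library $L$ and is:

- *sound*: it reports an error only if $L$ fails;
- *bounded-complete*: it reports an error if $L$ has a failing trace with shape in $\mathcal C$.

When an error is reported, a failing trace can be found by enumeration.

**Theorem 5 (Dichotomy).** *A hereditary class of shapes has an analyser for finitary libraries if and only if the ladder number is bounded on it.*

*Proof.* An analyser for a class is also one for each subclass, so Theorem 6 covers the bounded case. Otherwise the class contains every $\Lambda_n$, by (1), and Theorem 7 applies. ∎

The two results used here are proved in Sections 3 and 4.

**Theorem 6 (Bounded ladders).** *For every $K$, the shapes with ladder number at most $K$ have an analyser for finitary libraries. It is computable from $K$.*

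**Theorem 7 (Unbounded ladders).** *The class $\{\Lambda_n\mid n\ge1\}$ has no analyser, even for finitary libraries with one fixed interface and two references.*

Applying Theorem 5 to the classes $\{\sigma\mid\mu(\sigma)\le b\}$ gives the following.

**Corollary 8.** *For a monotone cost $\mu$, these classes have analysers for all $b$ if and only if $\mathrm{lad}\le f\circ\mu$ for some $f:\mathbb N\to\mathbb N$.*

Note that $\Lambda_n$ has nesting depth 2 and insistence 1. So even on finite data it matters that the counter $k$ of [16] also cuts off the library's own recursion.

## 3 Grammar Semantics

We first describe a library by an infinite grammar whose rules must be unlocked by earlier rules. We then add sound shortcuts to the grammar, and show that with them every error of bounded ladder number has a derivation of bounded size.

### 3.1 Keyed grammars

**Definition 9.** A *keyed grammar* is a context-free grammar with possibly infinitely many rules and a finite set $N$ of nonterminals. Nonterminals are called *letters*, and some are start letters. The terminals are *requirements* $c^?$ and *grants* $c^!$, where $c$ ranges over a set of *keys*, some of which are *initial*.

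A *solution* is a derivation tree of a terminal word from a start letter, together with a pointer from every $c^?$ with $c$ non-initial to some $c^!$ on its left. The grammar is *basic* if every rule is either *free* (it has no terminals) or *keyed* (its right-hand side begins with a requirement and contains no other).

In a derivation tree, *nodes* are rule applications and *leaves* are occurrences of terminals. Consider a solution of a basic grammar. A *link* is a pair $(e,e')$ of a requirement and a grant that are children of the same node, called the node of the link.

The *history* $H(v)$ of a node $v$ is found by following pointers back from its requirement. It is the sequence of links $(e_1,e_1'),\dots,(e_r,e_r')$ such that $e_1$ has no pointer, $e_{i+1}$ points to $e_i'$, and the requirement of $v$ points to $e_r'$. It is empty if $v$ has no requirement with a pointer. The leaves $e_1,e_1',\dots,e_r,e_r'$ occur in this order, to the left of $v$.

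A solution has *spread* at most $K$ if, for every history and every node, at most $K$ child subtrees of that node contain a link of that history.

**The tree of a library.** Reduction never inspects an external name, so we may replace all external names of type $\theta$ by one constant $\mathtt{ext}_\theta$. The abstract values that O can play at type $\theta$ then form a finite set $U_\theta$. Write $\mathrm{fun}(v)$ for the list of functional components of $v$, and let $\bot\notin Q$ denote failure. For $f:\theta\to\theta'$ define, coinductively,

$$\mathit{Key}(f)=\mathsf{key}\big(\mathsf{in}_q(\mathit{Run}(fu,q)):u\in U_\theta,\ q\in Q\big),$$

where $\mathit{Run}(M,q)$ is:

- $\mathsf{ret}_p\big(\mathit{Key}(f):f\in\mathrm{fun}(v)\big)$, if $(M,q)\to^*(v,p)$;
- $\mathsf{call}_p\big(\mathit{Key}(f):f\in\mathrm{fun}(v);\ \ \mathsf{in}_{q'}(\mathit{Run}(E[u],q')):u\in U_{\theta_2},q'\in Q;\ \ \mathsf{in}_\bot(\mathsf{ret}_\bot)\big)$, if $(M,q)\to^*(E[\mathtt{ext}_{\theta_1\to\theta_2}v],p)$;
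- $\mathsf{ret}_\bot$, if $(M,q)$ reduces to a failure;
- empty, if $(M,q)$ diverges.

The tree $T_L$ has a root with one child $\mathit{Key}(m)$ for each public method $m$. We view it as a structure with its labels, ancestor order and preorder.

**Lemma 10** (Appendix A). *Given $L$ and a monadic second-order (MSO) sentence $\Phi$, it is decidable whether $T_L\models\Phi$.*

**The grammar of a library.** The basic grammar $G_L$ has letters $(p,q)$ with $p,q\in Q\cup\{\bot\}$, read as "O takes the store from $p$ to $q$". The start letter is $(q_{\rm in},\bot)$. The keys are the $\mathsf{key}$ vertices of $T_L$, and the children of the root are initial. The free rules are

$$(q,q)\to\varepsilon,\qquad(p,r)\to(p,q)(q,r).$$

There is one keyed rule for each $\mathsf{ret}$ vertex. Let $c$ be its nearest $\mathsf{key}$ ancestor, and let the path from $c$ be labelled $\mathsf{key},\mathsf{in}_{q_0},\mathsf{call}_{p_1},\mathsf{in}_{q_1},\dots,\mathsf{call}_{p_m},\mathsf{in}_{q_m},\mathsf{ret}_p$. The rule is

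$$(q_0,p)\to c^?\,D_0\,(p_1,q_1)\,D_1\cdots(p_m,q_m)\,D_m,$$

where $D_{i-1}$ grants the $\mathsf{key}$ children of the $i$-th $\mathsf{call}$ vertex, and $D_m$ grants those of the $\mathsf{ret}$ vertex.

**Lemma 11** (Appendix B). *If $G_L$ has a solution then $L$ fails. If $L$ has a failing trace of ladder number at most $K$, where $K\ge2$, then $G_L$ has a solution of spread at most $K$.*

### 3.2 Sound shortcuts

Fix a basic grammar $G$. Keys are never consumed, so whatever has been done once can be done again. We record a finite part of this knowledge in the letters.

A *sketch* is a tuple $\langle a;C_0,b_1,C_1,\dots,b_j,C_j\rangle$ with $j\in\{1,2\}$, letters $a,b_i$ and sets $C_i\subseteq N$. A rule *has* this sketch if it can be written $a\to x_0b_1x_1\cdots b_jx_j$ with all letters of $x_i$ in $C_i$. Let $\mathrm{sk}(\rho)$ be the set of sketches of rule $\rho$. A *fact* is a letter or a sketch, and a *memory* is a set of facts.

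A *refined letter* is a triple $(A,a,B)$, where $A,B$ are memories and $A\cup\{a\}\subseteq B$. It is *stable* if $A=B$. The basic grammar $\hat G$ has the refined letters, with start letters $(\emptyset,a,B)$ for $a$ a start letter of $G$. Its rules are as follows, where all triples must be refined letters.

- **(R1)** For each rule $\rho=(a\to z_0b_1z_1\cdots b_mz_m)$ of $G$, with terminal words $z_i$, the rules
 $$(A,a,B)\to z_0\,(A_0,b_1,A_1)\,z_1\cdots(A_{m-1},b_m,A_m)\,z_m$$
 with $A_0=A\cup\mathrm{sk}(\rho)$ and $B=A_m\cup\{a\}$.
- **(R2)** $(A,a,A)\to\varepsilon$.
- **(R3)** $(A_0,a,A_j)\to(A_0,b_1,A_1)\cdots(A_{j-1},b_j,A_j)$, if $A_0$ contains a sketch $\langle a;C_0,b_1,\dots,b_j,C_j\rangle$ with $C_i\subseteq A_i$ for all $i$.

A *trimming* is a rule of $\hat G$ with some grants and some stable letters (possibly none) deleted from its right-hand side. It is *thin* if at most two letters remain there. Write $\Rightarrow^*$ for derivability by thin trimmings. For each refined letter $X$, define three relations on keys:

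$$
\begin{aligned}
\mathit{Left}_X(c,d)&\iff X\Rightarrow^*c^?d^!X,\\
\mathit{Across}_X(c,d)&\iff X\Rightarrow^*c^?X\,d^!,\\
\mathit{Right}_X(c,d)&\iff X\Rightarrow^*X\,c^?d^!.
\end{aligned}
$$

The grammar $G^+$ has the letters of $\hat G$, all trimmings, and the following *loop rules*, where $(\cdot)^+$ is transitive closure:

$$
\begin{aligned}
X&\to c^?d^!X&&\text{if }\mathit{Left}_X^+(c,d),\\
X&\to c^?X\,d^!&&\text{if }\mathit{Across}_X(c,d),\\
X&\to X\,c^?d^!&&\text{if }\mathit{Right}_X^+(c,d).
\end{aligned}
$$

**Lemma 12 (Soundness).** *If $G^+$ has a solution then so does $G$.*

*Proof.* Expand each loop rule into trimmings. This only replaces factors $c_0^?c_n^!$ of the derived word by $c_0^?c_1^!c_1^?\cdots c_{n-1}^?c_n^!$. Then undo each trimming, deriving the restored stable letters by (R2). This only adds grants. We obtain a solution of $\hat G$.

For a set $Z$ of keys, call a terminal word *$Z$-feasible* if each $c^?$ in it has $c\in Z$ or is preceded by $c^!$. Let $\mathrm{gr}(x)$ be the set of keys granted in $x$. Say that $Z$ *supports* a memory $A$ if:

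- each letter in $A$ derives a $Z$-feasible word in $G$; and
- each sketch in $A$ belongs to a rule of $G$ that is free or requires a key in $Z$.

Support persists when $Z$ grows. We prove the following claim by induction on derivations in $\hat G$. *If $(A,a,B)$ derives a $Z$-feasible word $x$ and $Z$ supports $A$, then $a$ derives in $G$ a $Z$-feasible word $y$ such that $\mathrm{gr}(y)\supseteq\mathrm{gr}(x)$ and $Z\cup\mathrm{gr}(y)$ supports $B$.*

For (R2), the claim holds because $a\in A$.

For (R1), the key required by $\rho$, if any, is in $Z$. So $Z$ supports $A_0$. Apply $\rho$, and use the induction hypothesis on the children from left to right, adding to $Z$ the keys granted so far. At the end $A_m$ is supported, and the word just built supports the fact $a$.

For (R3), apply the rule $a\to x_0b_1\cdots b_jx_j$ that supports the sketch, and again proceed from left to right. Use the induction hypothesis for the $b_i$. When $x_i$ is reached, $A_i$ is supported. Every letter of $x_i$ is in $A_i$, so it derives a word that is feasible for the keys then available.

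The lemma is the case where $A=\emptyset$ and $Z$ is the set of initial keys. ∎

### 3.3 A cut-off theorem

**Theorem 13 (Cut-off).** *There is an elementary function $\beta$ such that, if a basic grammar $G$ has a solution of spread at most $K\ge2$, then $G^+$ has a solution with at most $\beta(|N|,K)$ nodes and leaves.*

The difficulty is a circular dependency. To obtain a key we must carry out its history. This needs further rules to provide the places where its links occur, and those rules need keys of their own. We break the circle by counting: the number of *different* rules needed grows more slowly than the number of histories they serve.

*Proof.* Let $F$ be the number of facts and $h$ the number of refined letters, and put $g=K^h$. Traverse the given solution depth first, starting with the empty memory. Add the sketches of a node's rule on entering the node, and its letter on leaving. This turns the solution into a solution $t$ of $\hat G$ with the same pointers that uses only (R1). The memory never shrinks during the traversal.

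**Step 1: sites and loops.** The root of $t$ is a *site*. For a site $s$, choose a node $\bar s$ in its subtree, possibly $s$ itself, that has the same refined letter as $s$ and no proper descendant with that letter. The nodes that are children of $\bar s$ are the *child sites* of $s$. The *loop* of $s$ is the subtree of $s$ minus the subtree of $\bar s$.

Every node of $t$ is either some $\bar s$ or lies in exactly one loop. Refined letters along a branch of sites are distinct, so the tree of sites has at most $h$ levels.

A link whose node lies in the loop of $s$ is a *left* link if both its leaves are to the left of $\bar s$, a *right* link if both are to the right, and an *across* link otherwise. We use the following fact, proved after the theorem.

**Lemma 14.** *Let $s$ have letter $X$. If $(c^?,d^!)$ is a left, across or right link in the loop of $s$, then $(c,d)$ is in $\mathit{Left}_X$, $\mathit{Across}_X$ or $\mathit{Right}_X$ respectively.*

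**Step 2: a small set of witnesses.** Let $W$ be a set of nodes. A site is *$W$-live* if its letter is unstable or its subtree contains a link of $H(w)$ for some $w\in W$. The root is live, and so is the parent site of a live site.

By the bound on spread, each history accounts for at most $1+K+\dots+K^{h-1}\le g$ sites. The sites on one level have disjoint subtrees, and each unstable one enlarges the memory, so at most $F$ of them are unstable. Hence

$$\#\{W\text{-live sites}\}\le g|W|+hF.\tag{2}$$

The *$W$-pattern* of a live site $s$ is $X\to Y_1\cdots Y_j$, where $X$ is its letter and the $Y_i$ are the letters of its live child sites, in order. A node *offers* a pattern if the pattern results from the node's rule by deleting all terminals and some stable letters. Sites that are not live are stable, so $\bar s$ offers the pattern of $s$.

Call $W$ *closed* if the $W$-pattern of each $W$-live site $s$ is offered by some $w\in W$ that is no later than $\bar s$ in preorder. The set of all nodes is closed. Fix a closed set $W$ of minimum size.

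For each distinct $W$-pattern, take the earliest member of $W$ that offers it, and let $W'\subseteq W$ be the set of these nodes. Every $W'$-live site is $W$-live, and its $W'$-pattern results from its $W$-pattern by deleting stable letters. So $W'$ is closed. By minimality, $|W|$ is at most the number of distinct $W$-patterns.

There are at most $(h+1)^{2g}$ patterns with fewer than $2g$ letters on the right. Each site has at most one parent, so by (2) at most $(g|W|+hF)/2g$ sites have $2g$ or more live children. Therefore

$$|W|\le(h+1)^{2g}+\frac{|W|}{2}+\frac{hF}{2},\qquad\text{and so}\qquad|W|\le\omega:=2(h+1)^{2g}+hF.$$

**Step 3: rebuilding.** We build a derivation $t'$ in $G^+$. Each live site $s$, with letter $X$, is replaced by a sequence of nested loop rules for $X$ followed by one *main node*. The letters on the right of the main node are those of the live child sites, which are expanded recursively.

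The rule at the main node is chosen as follows.

- (a) If $\bar s$ is the node of a link of $H(w)$ for some $w\in W$, use the rule of $\bar s$. Trim it to the live children and the grants belonging to such links. There are at most $|W|$ such grants.
- (b) Otherwise, take $w\in W$ no later than $\bar s$ that offers the pattern of $s$. Use the rule of $w$, trimmed to this pattern and with no grants.

For the loop rules, consider each $w\in W$ separately. The leaves of $H(w)$ occur from left to right. Hence its left links in the loop of $s$ are consecutive in $H(w)$, its right links there are consecutive, and it has at most one across link there. Each of these three groups, if nonempty, leads from a first required key $c$ to a last granted key $d$. By Lemma 14, $G^+$ has a loop rule of the corresponding kind for $(c,d)$.

Apply all these rules, for all $w\in W$. Put the left rules outermost, then the right rules, and the across rules innermost.

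Each live site contributes at most $3\omega$ loop nodes with two leaves each, and a main node with at most $\omega+1$ leaves. So $t'$ has size at most $\beta=(g\omega+hF)(10\omega+2)$, which is elementary in $|N|$ and $K$.

**Step 4: every requirement is met.** Fix $w\in W$. Step 3 cuts $H(w)$ into consecutive blocks, each being a group in some loop or a single link at some $\bar s$. All the sites concerned are live. So the first requirement and the last grant of each block have copies in $t'$.

These copies occur in the same order as in $t$. To see this, divide the leaves of $t$ into *zones*. For each site $s$, the leaves of its loop to the left of $\bar s$ form a zone, those to the right form a zone, and each leaf that is a child of $\bar s$ forms a zone by itself. The construction preserves the order between different zones. Within a zone of a loop, $H(w)$ has at most its left group followed by the requirement of an across link, or the grant of an across link followed by its right group. The chosen nesting preserves both orders.

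It follows that the requirement of each block is initial or is preceded in $t'$ by the matching grant of the previous block.

The only other requirements of $t'$ come from case (b), where the rule of some $w\in W$ is used at a site $s$. Its key is initial or is granted by the last leaf of $H(w)$. That leaf is to the left of $w$, and hence of $\bar s$. So its copy precedes the main node of $s$. Thus $t'$ can be given pointers, and is a solution. ∎

*Proof of Lemma 14.* Let $X=(A,a,B)$. Since $s$ and $\bar s$ both have letter $X$, the memory is constantly $A$ from just before entering $s$ until just before entering $\bar s$. It is constantly $B$ from just after leaving $\bar s$ until just after leaving $s$. So neither entering nor leaving a node of the loop changes the memory, and every node of the loop that is not an ancestor of $\bar s$ is stable.

Let $v$ be the node of the link. Keep only the nodes on the paths from $s$ to $v$ and from $s$ to $\bar s$, and leave $\bar s$ as an unexpanded $X$. Every other kept node has at most two kept children, and its discarded child nodes are stable.

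At $v$, use the trimming that retains $c^?$, $d^!$ and the kept child, if there is one. At any remaining kept node, consider the sketch of its rule that singles out the one or two kept children, with $C_i$ the set of letters discarded in the $i$-th gap. This sketch is already in the memory when the node is entered. The children discarded in that gap have letters of the form $(A_i,b,A_i)$, so $C_i\subseteq A_i$. Leaving the node adds nothing either, so (R3) can be used in its place.

We obtain a derivation from $X$ by thin trimmings. Its result consists of $c^?$, $d^!$ and $X$, in their original order. ∎

### 3.4 Bounded analysis for libraries

Call a basic grammar *definable* in a tree $T$ if the following hold. It has finitely many free rules. Its keys and keyed rules are indexed by vertices of $T$, and so are the letter and grant positions of each keyed rule. First-order formulas define the initial keys, the left-hand side and requirement of each keyed rule, and the contents and order of its positions.

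**Lemma 15** (Appendix C). *From such a definition of $G$ and a number $\beta$, one can compute an MSO sentence that holds in $T$ exactly when $G^+$ has a solution of size at most $\beta$.*

*Proof of Theorem 6.* We may assume $K\ge2$. The grammar $G_L$ is definable in $T_L$. A keyed rule is a $\mathsf{ret}$ vertex. Its letter positions are the $\mathsf{in}$ vertices of its path other than the first, and its grant positions are the $\mathsf{key}$ children of vertices on the path. The positions are ordered by preorder.

Let $\Phi_K$ be the sentence of Lemma 15 for the bound $\beta(|N|,K)$. Lemmas 11 and 12 and Theorem 13 give

$$L\text{ has a failing trace with }\mathrm{lad}\le K\ \implies\ T_L\models\Phi_K\ \implies\ L\text{ fails}.$$

The middle statement is decidable by Lemma 10. ∎

The sentence $\Phi_K$ depends only on $K$, $Q$ and $q_{\rm in}$. It does not depend on the code or the types of the library.

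## 4 Undecidability of Ladders

*Proof of Theorem 7.* We reduce from Post's correspondence problem. Let $(x_i,y_i)_{1\le i\le r}$ be an instance over the alphabet $\{1,2\}$. The library has references $\mathit{used}$ and $\mathit{ticket}$, both initially $0$, and abstract methods

$$\mathit{pick}:\mathtt{unit}\to\mathtt{int},\qquad\mathit{leak}:(\mathtt{unit}\to\mathtt{unit})\to\mathtt{unit}.$$

For a word $z$ over $\{1,2,3\}$, let $\mathit{offer}_z$ be the code that executes $\mathit{ticket}:=a;\ \mathit{pick}();\ \mathit{ticket}:=0$ for each symbol $a$ of $z$ in turn. Put $\mathit{lock}_\varepsilon(f)=f$ and

$$\mathit{lock}_{az}(f)=\lambda\_.\ \mathtt{if}\ {!\mathit{ticket}}=a\ \mathtt{then}\ (\mathit{ticket}:=0;\ \mathit{leak}(\mathit{lock}_z(f)))\ \mathtt{else}\ ().$$

The library is as follows. The choice of $i$ abbreviates a finite cascade of conditionals on $\mathit{pick}()$.

```
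private gen(ox, oy, lx, ly) =
  choose i in 1..r;
  let ox' = fun() -> (ox(); offer[x_i]) in
  let oy' = fun() -> (oy(); offer[y_i]) in
  let lx' = fun(f) -> lx(lock[x_i](f)) in
  let ly' = fun(f) -> ly(lock[y_i](f)) in
  if pick() then gen(ox', oy', lx', ly')
  else (leak(lx'(lock[3](ly'(fun() -> assert(0)))));
        oy'(); offer[3]; ox'(); pick(); ());

public run() = if !used then () else
  (used := 1; gen(fun() -> (), fun() -> (), fun(f) -> f, fun(f) -> f));
```

Only the first invocation of `run` does anything. If it leaves the recursion, it has chosen a nonempty sequence of indices, with concatenations $x$ and $y$. Write $x3y=a_1\cdots a_n$ and

$$c_j=\mathit{lock}_{a_{j+1}\cdots a_n}(\lambda\_.\,\mathtt{assert}(0))\qquad(0\le j\le n).$$

The invocation discloses $c_0$ and then offers the symbols of $y3x$, once each.

Suppose the instance has a solution. Then O chooses it, so that $x=y$. During the $j$-th offer O calls $c_{j-1}$ and receives $c_j$. During the final $\mathit{pick}()$ it calls $c_n$. It answers all other callbacks at once. This trace fails and has shape $\Lambda_{n+1}$.

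Conversely, take any failing trace. It contains a call to $c_n$. For $j\ge1$, the closure $c_j$ is disclosed only by a call to $c_{j-1}$ that finds $\mathit{ticket}=a_j$ and resets it. Following sources back from the failing call gives $n$ such calls in temporal order. Each of them consumes a different nonzero write to $\mathit{ticket}$. So $x3y$ is a scattered subword of $y3x$. The two words have the same length, so they are equal, and $x=y$.

An analyser for the shapes $\Lambda_n$ would therefore report an error exactly when the instance has a solution. ∎

## 5 Unbounded Verification

A bounded analysis proves safety once we know that the bound is never exceeded. For ladders, the analysis itself can check this.

**Theorem 16.** *Given a finitary library $L$ and $n\ge1$, it is decidable whether $L$ has a trace of ladder number at least $n$. Consequently, one algorithm decides safety for all finitary libraries whose traces have bounded ladder number, without being given the bound.*

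*Proof.* We construct a finitary library $L_n$ that fails when O exhibits a ladder of length $n$. First replace the failures of $L$ by divergence. Then wrap every method that crosses the interface, by induction on its type, as for higher-order contracts [8]. The wrappers run some code at each move. They leave the moves unchanged, except that O supplies an extra argument with each call, its *role*.

The wrappers maintain a global monitor, whose value is $\mathit{off}$ (initially) or a pair in $\{0,\dots,n-1\}\times\{0,1\}$. They also give each public name and each invocation a *level* below $n$. Initial names have level $0$, and other names have the level of the invocation that discloses them. A name's level is kept in its wrapper. The level and role of the running invocation are kept in references, which are saved before each callback and restored after it.

There are three roles. If the requirement of a role is violated, the invocation diverges.

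- *Plain.* The invocation takes the level of the name called.
- *Rail.* As for plain, but the monitor must be $\mathit{off}$ and becomes $(0,0)$. This invocation sets the second component to $1$ at the start of each of its callbacks, and diverges instead of returning.
- *Rung.* The monitor must be $(j,1)$, where $j$ is the level of the name called. If $j+1=n$, the invocation fails. Otherwise it takes level $j+1$, and the monitor becomes $(j+1,0)$.

A failing trace of $L_n$ has $n$ rungs in different callbacks of the rail. Any invocation of a name of level $j\ge1$ descends from the $j$-th rung. So erasing the roles gives a trace of $L$ with a ladder of length $n$.

Conversely, take a shortest trace of $L$ with such a ladder. It ends with the call of the last rung. Its ladder number is exactly $n$, since one further call raises the ladder number by at most one. Assign roles according to this ladder. The level of a name is the index of the latest rung from which its invocations descend, or $0$ if there is none, so all requirements hold. This gives a failing trace of $L_n$ with ladder number $n$.

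Hence the analyser with bound $n$, run on $L_n$, decides the question.

For the second claim, try $K=1,2,\dots$ in turn. If the analyser with bound $K$ reports an error in $L$, answer "unsafe". Otherwise, if $L$ has no trace of ladder number at least $K+1$, answer "safe". ∎

Some libraries permit long ladders although no attack needs them. The callbacks of an invocation divide its own computation into *segments*. Under the checks-effects-interactions discipline, only the first segment accesses the store. A method that takes a lock, makes any number of callbacks and releases the lock accesses it in two segments.

**Theorem 17.** *Safety is decidable given a finitary library $L$ and a number $K$ such that every invocation of $L$ reads or writes the store in at most $K$ of its segments.*

*Proof.* Take a failing trace and two consecutive callbacks of an invocation, separated by a segment that does not access the store. Move all invocations made in the first callback to the beginning of the second. The segment behaves as before, the moved invocations see the same stores, and every name is still disclosed before it is used. So the result is again a failing trace.

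Do this from left to right in every invocation. Afterwards, each callback containing a call is either the last one of its invocation or is followed by a segment that accesses the store. The ladder number is then at most $K+1$, and Theorem 6 decides safety. ∎

Finally, in the *unbracketed* semantics there is no stack, and O may answer any earlier P-call any number of times. This is the trace model for contexts with higher-order references and call/cc [10]. In it the library cannot offer a callback just once, and the obstacle of Section 4 disappears.

**Theorem 18.** *It is decidable whether a finitary library fails in the unbracketed semantics.*

*Proof.* Define a basic grammar with letters $Q\cup\{\bot\}$, start letter $q_{\rm in}$ and free rule $\bot\to\varepsilon$. Its keys are the $\mathsf{key}$ and $\mathsf{call}$ vertices of $T_L$, with the same initial keys as before. Suppose that a key $c$ has a child $\mathsf{in}_q$ with $q\ne\bot$, whose child $v$ is labelled $\mathsf{call}_p$ or $\mathsf{ret}_p$. For each such $v$, include the rule $q\to c^?D\,p$. Here $D$ grants the $\mathsf{key}$ children of $v$, and also $v$ itself if it is a $\mathsf{call}$ vertex.

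Each keyed rule describes one O-move and P's response. The keys available are the names that O may call and the P-calls that it may answer. So the grammar has a solution exactly when there is a failing unbracketed trace.

Every rule has at most one letter on the right, so every solution has spread at most 1. The grammar is definable in $T_L$, with the rule indexed by $v$ and its letter position by the parent of $v$. Theorem 13 and Lemmas 10, 12 and 15 now decide whether it has a solution. ∎

Every bracketed trace is also an unbracketed one. So Theorem 18 also gives a terminating, though incomplete, method for proving safety against ordinary clients.

## 6 Related Work

Our language, the safety problem and the goal of a sound and bounded-complete analysis come from Lin and Tzevelekos [16]. Their symbolic technique handles unbounded integers and higher-order references, and has been implemented. Ours gives up these features in exchange for removing both of their bounds. Soft contract verification [19] also treats unknown higher-order clients, and terminates by over-approximating them.

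Decision procedures based on games have mostly concerned equivalence, which is a finer question than safety, and they restrict the program. Automata-theoretic results such as [4] restrict types and exclude general recursion. Bunting and Murawski [3] allow all orders and local references against contexts with state and control, for finitary programs without recursion. Theorem 18 is incomparable, since it allows recursion but only global state. Koutavas, Lin and Tzevelekos [13] decide equivalence when configurations are bounded apart from the interaction stack. Here the closures themselves may grow without bound. We know of no earlier classification of the bounds on clients that make library checking possible.

Lemma 10 rests on higher-order model checking [20, 22], which MoCHi [12] applies to pure programs. Using continuation passing to generate a tree of effects is standard; see Dal Lago and Ghyselen [6]. Kobayashi [11] represents counters by chains of closures in undecidability proofs for closed programs with stronger effects. In Section 4 the client supplies the missing effect. Majumdar, Thinniyam and Zetzsche [18] decide safety of higher-order asynchronous programs whose posted handlers come from a finite set. Our keys form an infinite set and are correlated with the pending computation.

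Bounding one feature of an interaction while leaving the rest unbounded follows context-bounded analysis [21, 1]. Many such results are explained by tree-width [17]. The ladder number plays a similar unifying role here, although our proof rebuilds a trace rather than decomposing it.

Several ingredients have precedents. Replaying earlier behaviour resembles the copycat argument for parameterised systems [7]. Cutting a derivation at the lowest repetition of a nonterminal is familiar from downward closures of context-free languages [5]. The count in Step 2 uses the observation, as in Lempel–Ziv parsing [15], that few distinct words fit into a given total length. Checking a bound through a minimal violation follows Bouajjani et al. [2]. Commuting reentrant calls, as in Theorem 17, is also the basis of effective callback freedom [9].

## 7 Future Directions

The cut-off $\beta$ is elementary but far too large to enumerate, and we have not implemented the analysis. A practical version would search for small solutions of $G^+$ first, which is sound at any size by Lemma 12. We also leave open whether the existence of a failing trace of ladder number at most $K$ is decidable exactly. Finally, the dichotomy is relative to our notion of shape. A cost that also recorded descent from pending invocations, or that depended on the library, could single out harmless families of long ladders. Classifying those would refine Theorem 5.

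## References

1. M. F. Atig, A. Bouajjani, S. Qadeer. Context-bounded analysis for concurrent programs with dynamic creation of threads. *LMCS* 7(4), 2011.
2. A. Bouajjani, C. Enea, K. Ji, S. Qadeer. On the completeness of verifying message passing programs under bounded asynchrony. *CAV* 2018.
3. B. Bunting, A. S. Murawski. Contextual equivalence for state and control via nested data. *LICS* 2024.
4. C. Cotton-Barratt, D. Hopkins, A. S. Murawski, C.-H. L. Ong. Fragments of ML decidable by nested data class memory automata. *FoSSaCS* 2015.
5. B. Courcelle. On constructing obstruction sets of words. *Bulletin of the EATCS* 44, 1991.
6. U. Dal Lago, A. Ghyselen. On model-checking higher-order effectful programs. *POPL* 2024.
7. J. Esparza, P. Ganty, R. Majumdar. Parameterized verification of asynchronous shared-memory systems. *JACM* 63(1), 2016.
8. R. B. Findler, M. Felleisen. Contracts for higher-order functions. *ICFP* 2002.
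9. S. Grossman et al. Online detection of effectively callback free objects with applications to smart contracts. *POPL* 2018.
10. G. Jaber, A. S. Murawski. Complete trace models of state and control. *ESOP* 2021.
11. N. Kobayashi. On decidable and undecidable extensions of simply typed lambda calculus. arXiv:2411.06086; *POPL* 2025.
12. N. Kobayashi, R. Sato, H. Unno. Predicate abstraction and CEGAR for higher-order model checking. *PLDI* 2011.
13. V. Koutavas, Y.-Y. Lin, N. Tzevelekos. Pushdown normal-form bisimulation: a nominal context-free approach to program equivalence. *LICS* 2024.
14. J. Laird. A fully abstract trace semantics for general references. *ICALP* 2007.
15. A. Lempel, J. Ziv. On the complexity of finite sequences. *IEEE Transactions on Information Theory* 22(1), 1976.
16. Y.-Y. Lin, N. Tzevelekos. Symbolic execution game semantics. *FSCD* 2020.
17. P. Madhusudan, G. Parlato. The tree width of auxiliary storage. *POPL* 2011.
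18. R. Majumdar, R. S. Thinniyam, G. Zetzsche. General decidability results for asynchronous shared-memory programs: higher-order and beyond. *TACAS* 2021.
19. P. C. Nguyen, T. Gilray, S. Tobin-Hochstadt, D. Van Horn. Soft contract verification for higher-order stateful programs. *POPL* 2018.
20. C.-H. L. Ong. On model-checking trees generated by higher-order recursion schemes. *LICS* 2006.
21. S. Qadeer, J. Rehof. Context-bounded model checking of concurrent software. *TACAS* 2005.
22. S. Salvati, I. Walukiewicz. Krivine machines and higher-order schemes. *Information and Computation* 239, 2014.

## A Generating the Tree of a Library

*Proof of Lemma 10.* We use the following theorem [20, 22]. Given a closed simply typed $\lambda Y$-term of ground type $o$ over a first-order signature, it is decidable whether its Böhm tree satisfies a given MSO sentence.

Apply the call-by-value continuation- and store-passing translation $(\cdot)^*$ to $L$, with

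$$(\theta\to\theta')^*=\theta^*\to(\theta'^*\to Q\to o)\to Q\to o.$$

Every case analysis then has result type $o$. So finite data, including stores, can be represented by selectors of type $o\to\dots\to o$. Products are removed by currying. Translate a failure to $\mathsf{ret}_\bot$, and emit a unary constant $\mathsf{step}$ on entry to each recursively defined method.

Define the following terms by induction on types, with $u$ and $q$ ranging over the appropriate finite sets:

$$
\begin{aligned}
\mathtt{Key}_{\theta\to\theta'}\,f&=\mathsf{key}\big(\mathsf{in}_q(f\,u^*\,\mathtt{Ret}_{\theta'}\,q):u,q\big),\\
\mathtt{Ret}_\theta\,v\,p&=\mathsf{ret}_p\big(\mathtt{Key}\,f:f\in\mathrm{fun}(v)\big),\\
\mathtt{ext}^*_{\theta\to\theta'}\,v\,\kappa\,p&=\mathsf{call}_p\big(\mathtt{Key}\,f:f\in\mathrm{fun}(v);\ \mathsf{in}_q(\kappa\,u^*\,q):u,q;\ \mathsf{in}_\bot(\mathsf{ret}_\bot)\big).
\end{aligned}
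$$

Only subexpressions of the interface types are needed, so the signature is finite.

The translation simulates reduction. If $(M,q)$ reaches a value, an external call or a failure, then $M^*\,\mathtt{Ret}\,q$ produces finitely many $\mathsf{step}$ vertices followed by the corresponding clause of $\mathit{Run}$. If it diverges, an infinite path of $\mathsf{step}$ vertices is produced.

Place the terms $\mathtt{Key}\,m^*$, for $m$ public, under a common root. The Böhm tree of the result, restricted to its non-$\mathsf{step}$ vertices, is $T_L$. Relativising $\Phi$ to these vertices completes the proof. ∎

## B Traces and Solutions

*Proof of Lemma 11.* Each key is the root of some $\mathit{Key}(f)$. A configuration *holds* this key if its map $\Gamma$ contains $f$, up to the identity of external names.

We prove the following by induction on derivations. Suppose that $(p,q)$, with $p\ne\bot$, derives a $Z$-feasible word, and that an O-configuration with store $p$ holds all keys in $Z$. Then either O can reach a failure, or $q\ne\bot$ and O can reach an O-configuration with the same stack and store $q$ that also holds all the granted keys.

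The rule $(q,q)\to\varepsilon$ needs no moves. For $(p,r)\to(p,q)(q,r)$, concatenate the two plays, stopping if the first fails. For a keyed rule, O calls the name for its key with the argument selected by the rule's path. The $i$-th callback is made in store $p_i$ and discloses $D_{i-1}$. In it O follows the induction hypothesis for $(p_i,q_i)$ and then, unless a failure has occurred, gives the answer selected by the path. The last segment either fails or returns with the required store, disclosing $D_m$.

Applied to $(q_{\rm in},\bot)$, this shows that $L$ fails if $G_L$ has a solution.

Conversely, take a failing trace. In temporal order, associate with each public name a $\mathsf{key}$ vertex, and with each invocation the path that its own moves trace from that vertex. The failing invocation ends at $\mathsf{ret}_\bot$. Complete the path of every other pending invocation by $\mathsf{in}_\bot(\mathsf{ret}_\bot)$. Each invocation now has a keyed rule.

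The invocations made directly in one callback, or at top level, have letters $(q_0,q_1),\dots,(q_{j-1},q_j)$, for some $j\ge0$. These are derived from $(q_0,q_j)$ by free rules. Point each non-initial requirement to the grant that disclosed the name called. This gives a solution.

The nodes of the links in a history are invocations, each the source of the next. If $n$ child subtrees of a keyed node contain such links, choosing one from each gives a ladder of length $n$. Free nodes have at most two children. So the spread is at most $K$. ∎

## C Defining Small Solutions

*Proof of Lemma 15.* A *template* is a rule over refined letters with distinct variables in place of keys. For each template we give a formula saying that its instance is a rule of $G^+$.

*Trimmings.* The trimmings without terminals come from (R2), (R3) and the free rules of $G$. They form a computable finite set.

Every other trimming is an instance of a template $(A,a,B)\to x^?z_0Y_1z_1\cdots Y_jz_j$, where the $z_i$ are words of grants. Such an instance is a trimming exactly when there are memories $A_0,\dots,A_j$ with $Y_i=(A_{i-1},b_i,A_i)$ and $B=A_j\cup\{a\}$, and a keyed rule $\rho$ of $G$, such that:

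1. $\rho$ has left-hand side $a$ and requirement $x^?$, and $A\cup\mathrm{sk}(\rho)=A_0$;
2. $z_0b_1z_1\cdots b_jz_j$ occurs as a scattered subword of the right-hand side of $\rho$, in such a way that each unused letter preceded by exactly $i$ of the chosen letters belongs to $A_i$.

There are finitely many memories and sketches, so both conditions are first-order.

*Loop rules.* A derivation witnessing $\mathit{Left}_X(c,d)$ uses exactly one keyed trimming, which is thin and has exactly one grant. Its other rules have no terminals. There are finitely many templates for this trimming. For each of them, the existence of the derivation is a membership question in a finite context-free grammar, and is decidable. So $\mathit{Left}_X$ is a computable disjunction of the formulas above. The same holds for $\mathit{Across}_X$ and $\mathit{Right}_X$, and transitive closure is expressible in MSO.

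*Solutions.* Take the disjunction over all derivation trees from a start letter that have size at most $\beta$ and are labelled by templates with pairwise disjoint variables. Each disjunct quantifies its variables existentially. It states that every node is an instance of a rule of $G^+$, and that every required key is initial or equals a key granted on its left. ∎
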